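\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\hs}[1]{\|#1\|_{\mathsf{HS}}}
\newcommand{\op}[1]{\|#1\|_{\rm op}}
\newcommand{\tn}[1]{\|#1\|_*}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\sffamily\bfseries Choosing the Width in Low-Rank Surrogate Learning:\\ A Sharp Logarithmic Law for Spurious Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
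\maketitle

\begin{abstract}
\noindent We determine how wide a factorization must be for local search to solve trace norm regularized vector-valued least squares. This is the problem behind low-rank surrogate methods for structured prediction, and it is the same as training a two-layer linear network with weight decay. If the solution has rank $s$ and the inputs have condition number $\kappa$, the known theory excludes spurious minima above width $s(\kappa-1)^2/4$, which is optimal for general strongly convex losses. We prove that for least squares the worst-case threshold is
\[
(s-1)\Big(\frac{\log\kappa}{2\pi}\Big)^2+O\big(s\log^{3/2}(2\kappa)\big).
\]
In particular, a problem with a rank two solution can have spurious minima at any prescribed width. We also give an exact criterion, computable from the kernel matrices, for a width to be safe whatever the input covariance. It implies that width $\frac k2\log_2 n$ suffices to learn a rank $k$ model from $n$ examples with any bounded kernels. When each task has its own inputs, the quadratic threshold returns.
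\end{abstract}

\section{Introduction}

Surrogate methods reduce structured prediction to a regression problem with values in a Hilbert space \citep{CRR16}. The coordinates of this problem behave like related tasks, and \citet{Luise19} proposed to couple them with a trace norm penalty. They write the regression operator as a product $AB^\top$ of two factors with $r$ columns and run gradient descent on the factors. The iteration only involves kernel matrices, so it applies to infinite dimensional outputs. We call $r$ the {\em width}.

The statistical guarantees of that work concern the minimizer of a convex problem, while the algorithm descends a non-convex one. The two are guaranteed to agree when the width is large enough to remove all spurious local minima. How large this is was asked by \citet{CSP17}. For general smooth and strongly convex losses the answer is now known exactly: it is quadratic in the condition number \citep{Zhang22,OPY25}. This answer is usually vacuous for kernel methods, where the squared condition number tends to exceed the sample size.

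The goal of this paper is to find the answer for least squares, the loss that these methods use. There are reasons to expect no spurious minima at all. There are none without regularization \citep{BH89}, and none with regularization when the inputs are whitened \citep[see][]{CJW25}. We show that they do appear when regularization and correlated inputs are combined, and that the width needed to remove them is governed by Zolotarev's problem in rational approximation.

\paragraph{Contributions.} Our main result (Thm.~\ref{thm:main}) identifies the worst-case width, including its leading constant. For solutions of rank $s$ and condition number $\kappa$ it is $(s-1)(\log\kappa/2\pi)^2$ up to lower order terms. We also give a simple explicit bound: at $\kappa=10^6$, width $26s$ suffices, where the general theory asks for about $2.5\cdot10^{11}s$.

Our second result (Thm.~\ref{thm:det}) does not involve the condition number. Width $r$ is safe for every input covariance if and only if the geometric mean of the $r+1$ largest singular values of the cross-covariance is at most the regularization parameter. This gives a rule for choosing $r$ before training, and an excess risk bound for the limit of gradient descent (Cor.~\ref{cor:risk}). Finally, we show that the logarithmic law relies on the tasks sharing their inputs (Prop.~\ref{prop:mtl}).

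\paragraph{Paper Organization.} Sec.~\ref{sec:back} recalls the learning problem and earlier work on its landscape. Sec.~\ref{sec:data} describes the critical points and the rule for choosing the width. Sec.~\ref{sec:theory} presents the sharp threshold, the risk bound and the multitask case. Sec.~\ref{sec:concl} lists open questions. All proofs are in the appendix.

\section{Background}\label{sec:back}

\subsection{Low-Rank Surrogate Learning}

Let $\rho$ be a distribution on $\mathcal X\times\mathcal Y$, with $\mathcal Y$ compact. We wish to minimize $\mathcal E(f)=\mathbb E\,\ell(f(x),y)$ from a sample $(x_i,y_i)_{i=1}^n$. The loss is {\em SELF} if $\ell(y,y')=\ip{\psi(y)}{V\psi(y')}$ for a continuous map $\psi$ into a separable Hilbert space and a bounded operator $V$. One then estimates $g_*(x)=\mathbb E[\psi(y)\mid x]$ and applies the decoding $\mathsf d(h)=\operatorname{argmin}_y\ip{\psi(y)}{Vh}$. \citet{CRR16} proved that
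\begin{equation}\label{eq:comp}
\mathcal E(\mathsf d\circ g)-\inf_f\mathcal E(f)\le 2\mathsf q_\ell\big(\mathbb E\|g(x)-g_*(x)\|^2\big)^{1/2},\qquad \mathsf q_\ell=\op V\sup_y\|\psi(y)\|.
\end{equation}

Let $\phi$ be the feature map of a kernel on $\mathcal X$, and set
\[
C=\frac1n\sum_{i=1}^n\phi(x_i)\otimes\phi(x_i),\qquad Z=\frac1n\sum_{i=1}^n\psi(y_i)\otimes\phi(x_i).
\]
For $g=G\phi$ and $\lambda>0$, half the empirical squared error plus a trace norm penalty equals, up to an additive constant,
\[
J(G)=\tfrac12\tr(GCG^\top)-\ip ZG+\lambda\tn G .
\]
Following \citet{BM03} and \citet{SRJ05}, \citet{Luise19} run gradient descent on
\begin{equation}\label{eq:F}
F(A,B)=\tfrac12\tr(AB^\top CBA^\top)-\ip Z{AB^\top}+\tfrac\lambda2\big(\hs A^2+\hs B^2\big),
\end{equation}
where $A$ and $B$ have $r\ge1$ columns. They show that these columns stay in the spans of the $\psi(y_i)$ and of the $\phi(x_i)$, respectively. The iteration then needs only the kernel matrices $K_{\mathcal X}$ and $K_{\mathcal Y}$, and decoding needs only the loss.

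Projecting $G$ on these two spans does not increase $J$, so we work on them throughout. Thus $C$ is a positive definite matrix and $J$ has a unique minimizer $\hat G$. The condition number of $C$ is the ratio of the extreme nonzero eigenvalues of $K_{\mathcal X}$. We call $(C,Z,\lambda)$ a {\em problem}. Every $C\succ0$ of size $d$ and every $Z$ with $d$ columns come from data: take linear kernels, $n=d$, $x_i=\sqrt d\,C^{1/2}e_i$ and $y_i=\sqrt d\,ZC^{-1/2}e_i$.

We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, padded with zeros, and $\mu_1\ge\mu_2\ge\cdots$ for the eigenvalues of a symmetric matrix. Logarithms are natural unless a base is shown.

\subsection{Spurious Minima}

\begin{definition}
A pair $(A,B)$ is {\em second-order critical} if $\nabla F=0$ and $\nabla^2F\succeq0$ there. It is {\em spurious} if moreover $AB^\top\ne\hat G$. The width $r$ is {\em benign} if there are no spurious pairs. A {\em strict spurious minimum} is a spurious pair such that $F$ is strictly larger at all nearby pairs other than the rotations $(AO,BO)$, with $O$ orthogonal.
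\end{definition}

It is classical that a second-order critical pair with rank deficient factors is optimal \citep[see][]{Journee10}. \citet{CSP17} use this to certify a solution after training, and to increase $r$ until the certificate holds. Their guarantee for a width fixed in advance requires $r$ to be at least the smaller dimension of $G$.

Now replace the least-squares term by any smooth and strongly convex loss with condition number $\kappa$, and let $s\ge1$ be the rank of the solution. \citet[Thm.~1.3]{OPY25} prove that, in dimensions at least $r+s$, a width $r\ge s$ is benign for all such losses if and only if
\begin{equation}\label{eq:general}
r>s\Big(\frac{\kappa-1}2\Big)^2 .
\end{equation}
The same sufficient condition had been found by \citet{Zhang22} for positive semidefinite matrices. \citet{MZ26} give sharp recovery and landscape results under restricted isometry. The counterexamples in these works are free to use a general Hessian, whereas ours is always the map $G\mapsto GC$.

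\section{Choosing the Width from Data}\label{sec:data}

We first eliminate $A$. The result depends on $B$ only through $D=BB^\top$, and is the penalized form of the objective of multitask feature learning \citep{AEP08}. For $D\succeq0$ define
\begin{equation}\label{eq:def}
\begin{gathered}
P=D+\lambda C^{-1},\qquad R=ZC^{-1}P^{-1}=Z(DC+\lambda I)^{-1},\qquad S=I-R^\top R,\\
\varphi(D)=\tr D+\tr(ZC^{-1}P^{-1}C^{-1}Z^\top).
\end{gathered}
\end{equation}
Let $\mathcal M_r$ be the manifold of positive semidefinite matrices of rank $r$. The next lemma states the usual optimality conditions in these variables.

\begin{lemma}\label{lem:crit}
Let $D=BB^\top$ and $G=AB^\top$.
\begin{enumerate}
\item[(a)] The pair $(A,B)$ is critical if and only if $A=RB$ and $SD=0$. In this case $Z-GC=\lambda R$ and $G^\top G=D^2$, and $G=\hat G$ if and only if $S\succeq0$.
\item[(b)] At a second-order critical pair, every $E$ of the same size as $B$ satisfies
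\begin{equation}\label{eq:second}
\ip S{EE^\top}+\hs{R(EB^\top+BE^\top)P^{-1/2}}^2\ge0 .
\end{equation}
At a spurious pair, $\rank D=r$.
\item[(c)] If $D$ is a strict local minimum of $\varphi$ on $\mathcal M_r$ and $S\not\succeq0$, then $(RB,B)$ is a strict spurious minimum.
\end{enumerate}
\end{lemma}

At a critical pair, $R$ is an isometry on the range of $D$. At a spurious pair it also expands one further direction. Since $Z=R(DC+\lambda I)$ and all eigenvalues of $DC+\lambda I$ are at least $\lambda$, the matrix $Z$ must have a large minor of order $r+1$. When $C$ is unrestricted, this is the only obstruction.

\begin{theorem}[Determinant Criterion]\label{thm:det}
Fix $Z$, $\lambda>0$ and $r\ge1$. If
\begin{equation}\label{eq:det}
\sigma_1(Z)\,\sigma_2(Z)\cdots\sigma_{r+1}(Z)\le\lambda^{r+1},
\end{equation}
then $r$ is benign for every $C\succ0$. Otherwise there is a $C\succ0$ for which $F$ has a strict spurious minimum.
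\end{theorem}

\paragraph{Algorithm.} The nonzero $\sigma_i(Z)^2$ are the nonzero eigenvalues of $K_{\mathcal X}K_{\mathcal Y}/n^2$. One can therefore compute them in decreasing order, stop as soon as \eqref{eq:det} holds, and use that $r$. Neither $\phi$ nor $\psi$ is needed. Since a global minimizer of $F$ is second-order critical, the rule also certifies that $\rank\hat G\le r$. Standard results turn a benign width into a convergence guarantee.

\begin{proposition}\label{prop:gd}
Let $r$ be benign, and draw $(A_0,B_0)$ from a density with bounded support. For every sufficiently small step size, gradient descent on $F$ satisfies $A_tB_t^\top\to\hat G$ almost surely.
\end{proposition}

\section{Theoretical Analysis}\label{sec:theory}

We now compare the benign width with the rank of the solution. For an integer $s\ge1$ and a real $\kappa\ge1$, consider all problems, in any dimensions, with $\rank\hat G\le s$ and condition number at most $\kappa$. Let $W(s,\kappa)$ be the least $w\ge1$ such that every $r\ge w$ is benign for all of them.

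\begin{theorem}[Sharp Threshold]\label{thm:main}
With an absolute implied constant,
\begin{equation}\label{eq:main}
W(s,\kappa)=(s-1)\Big(\frac{\log\kappa}{2\pi}\Big)^2+O\big(s\log^{3/2}(2\kappa)\big),
\end{equation}
and the lower bound is witnessed by strict spurious minima. Moreover $W(1,\kappa)=1$, and
\begin{equation}\label{eq:explicit}
W(s,\kappa)\le s\Big(3+\Big\lfloor\frac{\log^2(4\kappa)}{\pi^2}\Big\rfloor\Big).
\end{equation}
\end{theorem}

The upper bounds are proved in Appendix~\ref{app:upper}. Let $\Delta$ be the difference between the matrix $D$ of a spurious pair and that of the solution. The proof of the upper bound in \eqref{eq:main} has three ingredients.
\begin{enumerate}
\item[$i)$] The first-order conditions force $M\Delta+\Delta M$ to have at most $s-1$ positive eigenvalues, for a certain $M\succ0$.
\item[$ii)$] Hence the positive eigenvalues of $\Delta$ decay geometrically on each spectral window of $M$. For Lyapunov equations with low-rank right-hand side, this phenomenon and its link to Zolotarev's problem are known \citep{Penzl00,BT17}. We use a one-sided version.
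\item[$iii)$] The second-order conditions stop these eigenvalues from becoming too small, which limits their number. To reach the sharp constant we pair each window with its mirror image in the spectrum and bound the two together by interpolation.
\end{enumerate}
The lower bound, in Appendix~\ref{app:lower}, uses a covariance with eigenvalues proportional to $e^{2\pi\sqrt i}$. This spacing is borrowed from rational approximation \citep{Ganelius76}.

\paragraph{Discussion.} In comparison with \eqref{eq:general}, the factor $\kappa-1$ is replaced by $(\log\kappa)/\pi$, and $s$ by $s-1$. Rank one solutions are therefore never accompanied by spurious minima, while rank two is already enough to produce them at any width. Specifically, for every $r$ we construct a problem in dimension $r+2$ with $\rank\hat G=2$, condition number $O(r^4e^{2\pi\sqrt r})$, and a strict spurious minimum of width $r$. By \eqref{eq:main}, the constant $2\pi$ cannot be lowered.

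For condition numbers met in practice the error term in \eqref{eq:main} is not negligible, and \eqref{eq:explicit} is the bound to use. It gives width $151s$ at $\kappa=10^{16}$.

\paragraph{Excess Risk Bounds.} In our worst-case problems the singular values of $Z$ cluster around $\lambda$. For a low-rank model with $\lambda$ above the noise level, all but a few of them are below $\lambda/2$. Thm.~\ref{thm:det} then gives a single logarithm, with no assumption on the spectrum of the kernel matrix.

\begin{corollary}\label{cor:risk}
Let $\ell$ be SELF, let $\|\phi(x)\|,\|\psi(y)\|\le1$, and let $g_*=G_*\phi$ with $\rank G_*\le k$, where $k\ge1$. Take $n\ge4$ independent examples, $\delta\in(0,1)$, and
\[
\lambda=\sqrt{32\log(4/\delta)/n},\qquad r\ge\tfrac k2\log_2n .
\]
With probability at least $1-\delta$, the width $r$ is benign, so that Prop.~\ref{prop:gd} applies, and $\hat f=\mathsf d\circ(\hat G\phi)$ satisfies
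\[
\mathcal E(\hat f)-\inf_f\mathcal E(f)\le2\mathsf q_\ell\sqrt{\lambda\big(3\tn{G_*}+8\tn{G_*}^2\big)} .
\]
\end{corollary}

The rate $n^{-1/4}$ is the one that \citet{Luise19} obtain for the convex estimator. What is new is that gradient descent on \eqref{eq:F} reaches it with factors described by $O(kn\log n)$ coefficients.

\subsection{Multitask Learning}

Suppose now that each task $t$ has its own inputs, with covariance $C_t$. The term $\tr(GCG^\top)$ in $J$ and $F$ becomes $\sum_tg_t^\top C_tg_t$, where $g_t^\top$ is the $t$-th row of $G$. The condition number is the ratio of the extreme eigenvalues over all the $C_t$. The general bound \eqref{eq:general} applies, and here its order cannot be improved, even for $s=1$.

\begin{proposition}\label{prop:mtl}
For all $r\ge s\ge1$ there is a multitask problem with $\rank\hat G=s$ and condition number at most $18\sqrt{r/s}$ that has a strict spurious minimum of width $r$.
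\end{proposition}

Thus the worst-case widths for the vector-valued and the multitask algorithms of \citet{Luise19} are very different. For $s\ge2$ and large $\kappa$ they are of order $s\log^2\kappa$ and $s\kappa^2$, respectively.

\section{Conclusions}\label{sec:concl}

We have determined, to leading order, the width at which factorized trace norm regression loses its spurious minima, and we have given a rule for choosing a safe width from the kernel matrices.

Several questions remain. We do not know the true order of the error term in \eqref{eq:main}. Our lower bounds show that spurious minima exist, but not how likely a given random initialization is to reach them, and Prop.~\ref{prop:gd} comes without a rate. It would also be interesting to know which law holds when many tasks share a bounded number of input samples.

\appendix
\section*{\LARGE Appendix}

\begin{itemize}
\item Appendix~\ref{app:crit} proves Lemma~\ref{lem:crit} and Thm.~\ref{thm:det}.
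\item Appendices~\ref{app:upper} and~\ref{app:lower} prove the upper and lower bounds of Thm.~\ref{thm:main}.
\item Appendix~\ref{app:risk} proves Prop.~\ref{prop:gd} and Cor.~\ref{cor:risk}.
\item Appendix~\ref{app:mtl} proves Prop.~\ref{prop:mtl}.
\item Appendix~\ref{app:aux} contains three auxiliary lemmas.
\end{itemize}

We write $X_{\mathcal V}$ for the compression of a symmetric matrix $X$ to a subspace $\mathcal V$, and $\|x\|_X^2=x^\top Xx$ when $X\succeq0$. We also use a scaling invariance. For $\alpha,\beta>0$, replacing $(C,Z,\lambda)$ by $(\alpha C,\beta Z,\beta\lambda)$ and $(A,B)$ by $\sqrt{\beta/\alpha}\,(A,B)$ multiplies $F$ by $\beta^2/\alpha$. It preserves spurious pairs, the rank of $\hat G$ and the condition number.

\section{Critical Points}\label{app:crit}

\begin{proof}[Proof of Lemma~\ref{lem:crit}]
For fixed $B$, the function $F$ is a strongly convex quadratic in $A$, minimized at $ZB(B^\top CB+\lambda I)^{-1}=RB$. Substituting this value and then $D=P-\lambda C^{-1}$,
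\begin{equation}\label{eq:elim}
2\min_AF(A,B)=\lambda\tr D-\tr\big((DC+\lambda I)^{-1}DZ^\top Z\big)=\lambda\varphi(D)-\tr(ZC^{-1}Z^\top).
\end{equation}
Whenever $D+X\succeq0$, the identity $(P+X)^{-1}=P^{-1}-P^{-1}XP^{-1}+P^{-1}X(P+X)^{-1}XP^{-1}$ gives
\begin{equation}\label{eq:expand}
\varphi(D+X)=\varphi(D)+\ip SX+\tr\big(RX(P+X)^{-1}XR^\top\big).
\end{equation}

(a) By \eqref{eq:expand}, the gradient of $B\mapsto\varphi(BB^\top)$ is $2SB$, which proves the first claim. At a critical pair $G=RD$, so $Z-GC=\lambda R$ and $G^\top G=D(I-S)D=D^2$. Hence $\ip RG=\tr D=\tn G$. Now $G$ minimizes $J$ if and only if $R$ is a subgradient of the trace norm at $G$. As $\ip RG=\tn G$, this holds if and only if $\op R\le1$.

(b) At a second-order critical pair, $t\mapsto\min_AF(A,B+tE)$ has nonnegative second derivative at $0$, by the chain rule. Take $X=t(EB^\top+BE^\top)+t^2EE^\top$ in \eqref{eq:expand}. The coefficient of $t^2$ is the left side of \eqref{eq:second}. If $Bw=0$ for some $w\ne0$, then $E=xw^\top$ gives $x^\top Sx\ge0$ for all $x$, and the pair is not spurious.

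(c) Every $B'$ near $B$ has rank $r$. By \eqref{eq:elim}, $F(A',B')\ge F(RB,B)$, and equality requires $B'B'^\top=D$ and $A'=RB'$. Such a pair is a rotation of $(RB,B)$. By (a), the product is not $\hat G$.
\end{proof}

The tangent vectors of $\mathcal M_r$ at $D=BB^\top$ are the matrices $EB^\top+BE^\top$. So $D$ is critical for a smooth function on $\mathcal M_r$ exactly when the ambient gradient vanishes on $\ran D$. The Hessian there can be computed along the curves $(B+tE)(B+tE)^\top$. We call a local minimum {\em nondegenerate} if this Hessian is positive definite.

\begin{proof}[Proof of Thm.~\ref{thm:det}]
{\bf Sufficiency.} Consider a spurious pair. Then $\rank D=r$, and $S$ has an eigenvector $x$ with eigenvalue $1-\theta^2<0$, where $\theta>1$. Since $SD=0$, we have $Dx=0$. Let the columns of $O$ be an orthonormal basis of $\ran D$ followed by $x/\|x\|$. Their span is invariant under $D$ and $R^\top R$, and $O^\top R^\top RO=\Theta^2$ with $\Theta=\diag(1,\dots,1,\theta)$. Thus $U=RO\Theta^{-1}$ has orthonormal columns, and
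\[
U^\top ZO=\Theta^{-1}O^\top R^\top R(DC+\lambda I)O=\Theta\big((O^\top DO)(O^\top CO)+\lambda I\big).
\]
A product of two positive semidefinite matrices has nonnegative eigenvalues. Therefore $\prod_{i\le r+1}\sigma_i(Z)\ge\det(U^\top ZO)\ge\theta\lambda^{r+1}$, and \eqref{eq:det} fails.

{\bf Necessity.} Suppose the geometric mean $\bar\sigma$ of $\sigma_1(Z),\dots,\sigma_{r+1}(Z)$ exceeds $\lambda$. If these values are not all equal, then $\bar\sigma^j<\prod_{i\le j}\sigma_i(Z)$ for $j\le r$. Lemma~\ref{lem:horn} then gives an upper triangular matrix with these singular values and with distinct diagonal entries, so close to $\bar\sigma$ that they exceed $\lambda$. If the values are all equal, take $\bar\sigma I$. In both cases, in suitable orthonormal bases,
\[
Z=\begin{pmatrix}T&Y\\0&Z_2\end{pmatrix},\qquad\op{Z_2}>\lambda,\qquad T-\lambda I=U\Theta U^{-1},
\]
where $T$ is $r\times r$ and $\Theta$ is diagonal with positive entries. For $t>0$ put
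\[
D_1=U\Theta U^\top,\quad C_{11}=(UU^\top)^{-1},\quad C_{12}=C_{21}^\top=D_1^{-1}Y,\quad C_{22}=C_{21}C_{11}^{-1}C_{12}+tI,
\]
and $D=D_1\oplus0$. Then $C\succ0$, and
\[
DC+\lambda I=\begin{pmatrix}T&Y\\0&\lambda I\end{pmatrix},\qquad R=\begin{pmatrix}I&0\\0&Z_2/\lambda\end{pmatrix},\qquad P_{22}=\frac\lambda tI .
\]
So $SD=0$ and $S\not\succeq0$.

Let $X=EB^\top+BE^\top\neq0$, and let $X_1=(X_{11}\ X_{12})$ be its first block row, which is nonzero because $X_{22}=0$. Write $B_1$ for the upper block of $B$ and $E_2$ for the lower block of $E$, so that $X_{12}=B_1E_2^\top$. The left side of \eqref{eq:second} is at least $\hs{X_1P^{-1/2}}^2-\op R^2\hs{E_2}^2$. Since $P^{-1}\succeq0\oplus P_{22}^{-1}$,
\[
\hs{X_1P^{-1/2}}^2\ge\frac t\lambda\,\mu_r(D_1)\hs{E_2}^2 .
\]
As $R$ and $D_1$ do not depend on $t$, for large $t$ the left side of \eqref{eq:second} is at least $\frac12\hs{X_1P^{-1/2}}^2>0$. Then $D$ is a nondegenerate local minimum of $\varphi$ on $\mathcal M_r$, and Lemma~\ref{lem:crit}(c) applies.
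\end{proof}

\section{Upper Bounds}\label{app:upper}

Fix a problem with $\rank\hat G\le s$ and condition number at most $\kappa$. Fix also a spurious pair $(A,B)$ of width $r$, with matrices $G,D,P,R,S$. We must bound $r$.

A balanced factorization of $\hat G$, of width $s$, minimizes $F$. Lemma~\ref{lem:crit} therefore gives matrices $\hat D,\hat P,\hat R,\hat S$ with $\rank\hat D\le s$, $\hat S\hat D=0$ and $\hat S\succeq0$. From $Z=\hat GC+\lambda\hat R$ we get
\begin{equation}\label{eq:Z}
\sigma_{s+1}(Z)\le\lambda .
\end{equation}
Note also that $R^\top RB=B$ and $A=RB$ imply $A^\top A=B^\top B$ and $RR^\top A=A$.

\subsection{The Explicit Bound}

The first half of the argument is of the kind that leads to \eqref{eq:general}. Let $Rv=\theta u$ be a top singular pair of $R$. As $\theta>1$, we have $u\perp\ran A$ and $v\perp\ran B$. Choose a unit vector $w$ with $\|Aw\|^2=\|Bw\|^2=\sigma_r(G)$. The Hessian of $F$ in the direction $(uw^\top,vw^\top)$ is
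\[
\hs{(u(Bw)^\top+(Aw)v^\top)C^{1/2}}^2-2\lambda\theta+2\lambda .
\]
It is nonnegative, so $\lambda(\theta-1)\le\op C\,\sigma_r(G)$.

Let $R_1$ be obtained from $R$ by replacing each singular value $\sigma$ by $(\sigma-1)_+$. Then $\op{R-R_1}\le1$, $\op{R_1}=\theta-1$, and $R_1=R_1\Pi$, where $\Pi$ projects on $\ker D$. The matrix $\hat G\Pi=(\hat G-G)\Pi$ has rank at most $s$. Since $(\hat G-G)C=\lambda(R-\hat R)$,
\begin{align*}
\frac{\op C}{\kappa}\hs{\hat G-G}^2&\le\lambda\ip{R-\hat R}{\hat G-G}\le\lambda\big(\ip R{\hat G}-\tn{\hat G}\big)\\
&\le\lambda\ip{R_1}{\hat G\Pi}\le\lambda(\theta-1)\sqrt s\,\hs{\hat G-G}.
\end{align*}
Hence $\hs{\hat G-G}\le\kappa\sqrt s\,\sigma_r(G)$. By the Eckart--Young theorem $s\,\sigma_{2s}(G)^2\le\hs{\hat G-G}^2$, so $\sigma_{2s}(G)\le\kappa\,\sigma_r(G)$.

We now use the form of the Hessian. From $Z=R(DC+\lambda I)$ and $SD=0$,
\[
Z^\top Z-\lambda^2I=CD^2C+\lambda(CD+DC)-\lambda^2S .
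\]
Compress this identity to $\mathcal V=\ran D$, where $S$ vanishes. By \eqref{eq:Z}, the matrix $C_{\mathcal V}D_{\mathcal V}+D_{\mathcal V}C_{\mathcal V}$ has at most $s$ positive eigenvalues. The eigenvalues of $D_{\mathcal V}$ are $\sigma_1(G),\dots,\sigma_r(G)$. If $r\ge2s+sh$ for an integer $h\geq1$, Lemma~\ref{lem:adi} gives
\[
0<\sigma_r(G)\le4e^{-\pi^2h/\log(4\kappa)}\sigma_{2s}(G)\le4\kappa\,e^{-\pi^2h/\log(4\kappa)}\sigma_r(G).
\]
So $h\le\pi^{-2}\log^2(4\kappa)$, which proves \eqref{eq:explicit}. \qed

\subsection{The Sharp Bound}

Restrict the inputs to $\ran D+\ran\hat D$, compressing $C$ and restricting $Z$. The pair remains second-order critical, $\hat G$ remains the minimizer, and the condition number does not grow. From now on all matrices refer to the restricted problem, whose input dimension is $d\ge r$. The space $\mathcal N=\ker D$ has dimension at most $s$ and meets $\ker\hat D$ only in $0$. By scaling we assume
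\[
\lambda=1,\qquad2I\preceq C\preceq LI,\qquad L=2\kappa .
\]
Put
\[
\Delta=D-\hat D=P-\hat P,\qquad H=P^{-1},\qquad M=\tfrac12(P+\hat P),\qquad\gamma=\ip S\Delta/s .
\]
From $P\succeq D$ and $P\succeq C^{-1}$ we have $DHD\preceq D$ and $H\preceq LI$.

\paragraph{STEP 1. First-order information.} The matrix $S$ has range in $\mathcal N$ and has a negative eigenvalue. So it has at most $s-1$ positive eigenvalues. Since $RP=ZC^{-1}=\hat R\hat P$, we have $P(I-S)P=\hat P(I-\hat S)\hat P$. Hence
\begin{equation}\label{eq:lyap}
M\Delta+\Delta M=P^2-\hat P^2=PSP-\hat P\hat S\hat P\preceq PSP,
\end{equation}
and $M\Delta+\Delta M$ also has at most $s-1$ positive eigenvalues.

Suppose $s=1$. Testing \eqref{eq:lyap} on a top eigenvector of $\Delta$ gives $D\preceq\hat D$. As $D\ne0$ and $\rank\hat D\le1$, the two ranges coincide. Then $\mathcal N=0$ and $S=0$, a contradiction. Thus $W(1,\kappa)=1$, and we assume $s\ge2$ from here on.

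Next, apply \eqref{eq:expand} once at $D$ and once at $\hat D$:
\[
\ip S\Delta\ge\varphi(D)-\varphi(\hat D)=\ip{\hat S}\Delta+\ip{I-\hat S}{\Delta H\Delta}.
\]
Since $\hat S\hat D=0$, we have $\ip{\hat S}{\Delta H\Delta}=\ip{\hat S}{DHD}\le\ip{\hat S}D=\ip{\hat S}\Delta$. As $\Delta\ne0$,
\begin{equation}\label{eq:energy}
0<\tr(\Delta H\Delta)\le s\gamma .
\end{equation}

\paragraph{STEP 2. Two directions of negative curvature.} For $c\in[1,L]$ define
\[
\mathcal K(c)=\min\big\{c\|x\|^2+\|x\|_H^2:\ x^\top Sx=-1\big\},\qquad\Lambda(c)=\sqrt{\gamma/c}\;\mathcal K(c).
\]
We claim that
\begin{equation}\label{eq:pair}
\big(1+\Lambda(c)\big)\big(1+\Lambda(L/c)\big)\le100\sqrt L .
\end{equation}

Write $c=L^u$ with $u\in[0,1]$. In an eigenbasis of $H$, with eigenvalues $h_i$, the inequality $h_i^uh_j^{1-u}\le uh_i+(1-u)h_j$ and the symmetry of $\Delta$ give
\begin{equation}\label{eq:interp}
\hs{H^{u/2}\Delta H^{(1-u)/2}}^2\le\tr(\Delta H\Delta)\le s\gamma .
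\end{equation}
Choose a basis $(v_i)$ of $\mathcal N$ that is orthonormal for $H^{u-1}$ and orthogonal for $\hat D$. Let $\theta_i=v_i^\top\hat Dv_i>0$, and set
\[
x_i=\theta_i^{1/2}H^{u-1}v_i,\qquad x_i'=\theta_i^{-1/2}\hat Dv_i=-\theta_i^{-1/2}\Delta v_i .
\]
Both vectors have inner product $\theta_i^{1/2}$ with $v_i$ and $0$ with the other $v_j$. Hence $x_i-x_i'\perp\mathcal N$, and $\sum_ix_ix_i^\top$ has the same compression to $\mathcal N$ as $\hat D$. The numbers $\eta_i=-x_i^\top Sx_i=-x_i'^\top Sx_i'$ therefore sum to $-\ip S{\hat D}=s\gamma$.

Let $p_i=\|x_i\|_{H^{1-u}}\|x_i'\|_{H^u}=\|H^{u/2}\Delta v_i\|>0$. The vectors $H^{(u-1)/2}v_i$ are orthonormal, so \eqref{eq:interp} gives $\sum_ip_i^2\le s\gamma$, and then $\sum_ip_i\le s\sqrt\gamma$. Some index thus has $\eta_i\ge\sqrt\gamma\,p_i$. Dividing its two vectors by $\sqrt{\eta_i}$, we obtain $x,x'$ with
\begin{equation}\label{eq:two}
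x^\top Sx=x'^\top Sx'=-1,\qquad\|x\|_{H^{1-u}}^2\,\|x'\|_{H^u}^2\le1/\gamma .
\end{equation}

To compare these norms with $\mathcal K$ we must deal with the small eigenvalues of $H$. Let $\Pi$ be the spectral projector of $D$ for $[0,1]$. Then $S\Pi=S$, so $\Pi x$ is feasible for $\mathcal K(c)$. Writing $D^\dagger$ for the pseudoinverse,
\[
H\succeq(D+I)^{-1}\succeq\tfrac12\Pi+\tfrac12D^\dagger(I-\Pi).
\]
Also $\|v\|_H\le\|v\|_{D^\dagger}$ for $v\in\ran D$, because $DHD\preceq D$. For every $y$ it follows that
\[
\|\Pi y\|\le\sqrt2\|y\|_H,\qquad\|(I-\Pi)y\|_H\le\sqrt2\|y\|_H .
\]
The second inequality and $H\preceq L^uH^{1-u}$ give $\|\Pi x\|_H^2\le6\|x\|_H^2\le6c\|x\|^2_{H^{1-u}}$. Now split $x=x_-+x_+$ along the eigenvalues of $H$ that are at most $1$ and larger than $1$. The first inequality gives
\[
\|\Pi x\|^2\le\big(\sqrt2\|x_-\|_H+\|x_+\|\big)^2\le3\big(\|x_-\|_H^2+\|x_+\|^2\big)\le3\|x\|_{H^{1-u}}^2 .
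\]
So $\mathcal K(c)\le9c\|x\|^2_{H^{1-u}}$, and in the same way $\mathcal K(L/c)\le9(L/c)\|x'\|^2_{H^u}$. By \eqref{eq:two},
\[
\Lambda(c)\Lambda(L/c)\le81\sqrt L .
\]
Since $\mathcal K(c)$ is nondecreasing and $\mathcal K(c)/c$ is nonincreasing, any two values of $\Lambda$ on $[1,L]$ differ by a factor of at most $\sqrt L$. So both factors above are at most $9\sqrt L$, and \eqref{eq:pair} follows.

\paragraph{STEP 3. One spectral window.} Let $c\in[1,L]$ and $\omega>1$. Let $\mathcal V$ be spanned by eigenvectors of $M^{-1}$ with eigenvalues in $[c/\sqrt\omega,\,c\sqrt\omega]$. We claim that $k=\dim\mathcal V$ satisfies
\begin{equation}\label{eq:window}
k\le5s+\frac{s-1}{\pi^2}\log(4\omega)\log\big(16\omega(1+\Lambda(c))\big).
\end{equation}
Assume $k>5s$. We bound the eigenvalues of $\Delta_{\mathcal V}$ from both sides.

Since $\Delta\preceq P\preceq2M$, we have $\mu_1(\Delta_{\mathcal V})\le\op{P_{\mathcal V}}\le2\sqrt\omega/c$. By \eqref{eq:energy}, $\hs{\Delta_{\mathcal V}}^2\le\hs{\Delta H^{1/2}}^2\op{P_{\mathcal V}}\le2\sqrt\omega\,s\gamma/c$. Hence
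\[
\mu_s(\Delta_{\mathcal V})\le a:=2\sqrt\omega\,\min\big\{1/c,\sqrt{\gamma/c}\big\}.
\]

For the other side, take a unit vector $y\in\mathcal V\cap\ran D$ with $\hat Dy=\hat DM^{-1}y=0$. These conditions cut out a subspace of dimension at least $k-3s$. We have $P\succeq M-\hat D/2\succ0$ and $(M-\hat D/2)M^{-1}y=y$, so
\[
\|y\|_H^2\le y^\top M^{-1}y\le c\sqrt\omega .
\]
Let $x$ attain $\mathcal K(c)$, and use $E=x(B^\dagger y)^\top$ in \eqref{eq:second}. Then $EB^\top=xy^\top$ and $\ip S{EE^\top}=-y^\top D^\dagger y$. Since $\|Rx\|^2=1+\|x\|^2$ and $\|Ry\|=1$,
\[
y^\top D^\dagger y\le\hs{R(xy^\top+yx^\top)H^{1/2}}^2\le2(1+\|x\|^2)\|y\|_H^2+2\|x\|_H^2\le2\sqrt\omega\,\big(c+\mathcal K(c)\big)=:\frac1b .
\]
By Cauchy--Schwarz, $y^\top\Delta y=y^\top Dy\ge b$. So $\mu_{k-3s}(\Delta_{\mathcal V})\ge b$. Note that $a/b\le4\omega(1+\Lambda(c))$.

As $\mathcal V$ is invariant under $M$, Step 1 shows that $M_{\mathcal V}\Delta_{\mathcal V}+\Delta_{\mathcal V}M_{\mathcal V}$ has at most $s-1$ positive eigenvalues. Let $h=\lfloor(k-4s)/(s-1)\rfloor\ge1$. Lemma~\ref{lem:adi} gives
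\[
b\le\mu_{s+(s-1)h}(\Delta_{\mathcal V})\le4e^{-\pi^2h/\log(4\omega)}a .
\]
Thus $h\le\pi^{-2}\log(4\omega)\log(4a/b)$. Together with $k\le5s+(s-1)h$, this proves \eqref{eq:window}.

\paragraph{FINAL STEP.} Let $\Pi_A$ project on $\ran A$. Then $GC=\Pi_AZ-\Pi_AR$, and $\op{\Pi_AR}\le1$ because $RR^\top A=A$. By \eqref{eq:Z}, $\sigma_{s+1}(GC)\le2$. Since $C\succeq2I$, the matrix $D$ has at most $s$ eigenvalues above $1$. So $M=C^{-1}+(D+\hat D)/2$ has at most $2s$ eigenvalues above $1$, and all but $2s$ eigenvalues of $M^{-1}$ lie in $[1,L]$.

Cut $[1,L]$ into $m$ windows of ratio $\omega=L^{1/m}$, with centers $c_j=\omega^{j-1/2}$. As $c_jc_{m+1-j}=L$, \eqref{eq:pair} gives $\sum_j\log(1+\Lambda(c_j))\le m\log(10L^{1/4})$. Summing \eqref{eq:window} over the windows,
\[
r\le d\le(5m+2)s+\frac{s-1}{\pi^2}\big(\log L+m\log4\big)\Big(\frac{\log L}4+\frac{\log L}m+\log160\Big).
\]
The choice $m=\lceil\sqrt{\log L}\rceil$ proves the upper bound in \eqref{eq:main}. \qed

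\section{Lower Bound}\label{app:lower}

\begin{proposition}\label{prop:lower}
Let $s,k\ge2$ and $m\ge1$ be integers, and put $p=s-\lceil s/k\rceil$. For every $\lambda>0$ there is a problem in dimension $s+pm$ with $\rank\hat G=s$, with condition number at most $m^4e^{2\pi\sqrt m+14k}$, and with a strict spurious minimum of width $r=pm$.
\end{proposition}

The case $s=k=2$ is the example discussed in Sec.~\ref{sec:theory}. To deduce the lower bound in \eqref{eq:main}, let $l=\log\kappa$. We may assume that $s\ge2$ and that $l$ exceeds an absolute constant. Take $k=\lceil\sqrt l\rceil$ and $m=\lfloor(l-15\sqrt l)^2/(4\pi^2)\rfloor$. The condition number is then at most $\kappa$. Since $p\ge(s-1)(1-1/k)$,
\[
W(s,\kappa)>pm\ge(s-1)\frac{l^2}{4\pi^2}-O(s\,l^{3/2}).
\]

\begin{proof}[Proof of Prop.~\ref{prop:lower}]
We first construct $C$, $D_-\in\mathcal M_s$ and $D_+\in\mathcal M_r$ such that $D_+$ is a nondegenerate local minimum on $\mathcal M_r$ of
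\begin{equation}\label{eq:model}
D\mapsto\tr\big((D-D_-)C(D-D_-)\big).
\end{equation}
We then obtain \eqref{eq:model} as a limit of regression problems. For a vector $c$ with positive entries, let $K[c]$ be the matrix with entries $2\sqrt{c_ic_j}/(c_i+c_j)$.

\paragraph{STEP 1. A core of dimension $s$.} Split $\R^s$ into $\lceil s/k\rceil$ nonempty blocks of size at most $k$. On each block take $c=(1,100^{-1},100^{-2},\dots)$, and define the block diagonal matrices
\[
C_0=\diag(c),\qquad\Delta_0=\tfrac14I-K[c],\qquad\Sigma_0=C_0\Delta_0+\Delta_0C_0=\tfrac12C_0-2\sqrt c\,\sqrt c^{\,\top}.
\]
The off-diagonal row sums of $K[c]$ are at most $4/9$, so $\Delta_0\preceq-I/4$. With $\epsilon=100^{1-k}$ we have $\epsilon I\preceq C_0\preceq I$. Each block of $\Sigma_0$ has negative trace. By interlacing, it has one eigenvalue in $[-3,0)$ and all others at least $\epsilon/2$. Thus
\[
\Sigma_0=\sum_{j=1}^pa_ja_j^\top-\Sigma_-,\qquad0\preceq\Sigma_-\preceq3\Pi_- ,
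\]
where the $a_j$ are orthogonal, $\|a_j\|^2\ge\epsilon/2$, and $\Pi_-$ projects on their orthogonal complement in $\R^s$.

\paragraph{STEP 2. Adding $m$ dimensions for each $a_j$.} Let $\zeta=\epsilon/16$ and $\beta=24m^2/\zeta$. For $1\le i,j\le m$ now put
\[
c_i=\beta^2e^{2\pi\sqrt i},\qquad b_i=\Big(\frac{\zeta\sqrt{c_i}}m\Big)^{1/2},\qquad\Gamma_{ij}=\frac{b_ib_j}{c_i+c_j},\qquad C_1=\diag(c).
\]
Then $\sum_ib_i^2/c_i\le\sum_ib_i^2/\sqrt{c_i}=\zeta$. From $c_i+c_j\ge2\sqrt{c_ic_j}$ we get $b^\top\Gamma b\le\zeta^2/2$. Moreover $C_1^{1/2}\Gamma C_1^{1/2}=\frac12\diag(b)K[c]\diag(b)$. By Lemma~\ref{lem:cauchy}, this matrix is positive definite and its inverse has trace at most $4m^2/(\zeta\beta)=1/6$. Hence
\begin{equation}\label{eq:stiff}
C_1^{1/2}\Gamma C_1^{1/2}\succeq6I .
\end{equation}

On $\R^s\oplus(\R^p\otimes\R^m)$, extend $\Sigma_-$ and $\Pi_-$ by zero and define
\[
C=C_0\oplus(I_p\otimes C_1),\qquad\Sigma=\sum_{j=1}^p\binom{a_j}{e_j\otimes b}\binom{a_j}{e_j\otimes b}^{\!\top}-\Sigma_- .
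\]
The condition number of $C$ is at most $c_m/\epsilon=384^2m^4\epsilon^{-3}e^{2\pi\sqrt m}\le m^4e^{2\pi\sqrt m+14k}$. Since $C$ is diagonal, the equation $C\Delta+\Delta C=\Sigma$ is solved entry by entry. The diagonal blocks of $\Delta$ are $\Delta_0$ and $I_p\otimes\Gamma$.

\paragraph{STEP 3. Splitting $\Delta$.} For $y\in\R^s$ let $t_j=a_j^\top y/\|a_j\|^2$, and define the linear map $Ny=(y,t\otimes b)$. Its range contains the ranges of $\Sigma$ and $\Pi_-$. We have $\|\sum_jt_ja_j\|\le\|y\|$ and $\|t\|^2\le2\|y\|^2/\epsilon$. So for $y\ne0$,
\begin{align*}
y^\top N^\top\Delta Ny&=y^\top\Delta_0y+2\sum_ib_i^2\,y^\top(C_0+c_iI)^{-1}\sum_jt_ja_j+\|t\|^2\,b^\top\Gamma b\\
&\le\Big(-\frac14+2\zeta+\frac{\zeta^2}\epsilon\Big)\|y\|^2<0 .
\end{align*}
We may therefore define
\[
D_-=-\Delta N(N^\top\Delta N)^{-1}N^\top\Delta\in\mathcal M_s,\qquad D_+=\Delta+D_- .
\]
Then $D_+N=0$. The subspace $0\oplus\R^{pm}$ is complementary to $\ran N$, and the compression of $D_+$ to it is at least $I_p\otimes\Gamma\succ0$. Hence $D_+\in\mathcal M_r$. The gradient of \eqref{eq:model} at $D_+$ is $\Sigma$, and $\Sigma D_+=0$, so $D_+$ is critical on $\mathcal M_r$. Also $\Sigma\not\succeq0$, because its block $\Sigma_0$ has negative trace.

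\paragraph{STEP 4. Stability.} Write $D_+=BB^\top$, and let $B_1$ be the lower $r\times r$ block of $B$. We have $B_1B_1^\top\succeq I_p\otimes\Gamma$. As $B_1$ is square, \eqref{eq:stiff} gives $B^\top CB\succeq B_1^\top(I_p\otimes C_1)B_1\succeq6I$.

Let $X=EB^\top+BE^\top$. Along the curve $(B+tE)(B+tE)^\top$, the coefficient of $t^2$ in \eqref{eq:model} is $\tr(XCX)+\ip\Sigma{EE^\top}$. Since $B^\top\Pi_-=0$,
\[
\tr(XCX)\ge\hs{C^{1/2}X\Pi_-}^2=\hs{C^{1/2}BE^\top\Pi_-}^2\ge6\hs{E^\top\Pi_-}^2\ge-2\ip\Sigma{EE^\top}.
\]
The coefficient is thus at least $\frac12\tr(XCX)$, and $D_+$ is a nondegenerate local minimum.

\paragraph{FINAL STEP.} Let $\Pi_0$ project on $\ker D_-$, and set
\[
Q_\eta=CD_-+D_-C-\eta\Pi_0,\qquad\Phi_{\eta,\tau}(D)=\tr\big((I+\tau DC)^{-1}(DCD-DQ_\eta)\big).
\]
For $D$ in a bounded set and $|\tau|$ small, $\Phi$ is smooth in all its arguments. Up to a constant, $\Phi_{\eta,0}$ is the function \eqref{eq:model} plus $\eta\ip{\Pi_0}D$. For $\eta>0$ it has a nondegenerate local minimum on $\mathcal M_s$ at $D_-$, with ambient gradient $\eta\Pi_0$.

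Nondegenerate local minima persist under smooth perturbations, by the implicit function theorem. Fix a small $\eta>0$ and then a sufficiently small $\tau>0$. The function $\Phi_{\eta,\tau}$ has nondegenerate local minima $D_+'\in\mathcal M_r$ near $D_+$ and $D_-'\in\mathcal M_s$ near $D_-$. Its ambient gradient at $D_+'$ is close to $\Sigma$, so it is not positive semidefinite. Its ambient gradient at $D_-'$ vanishes on the $s$-dimensional space $\ran D_-'$ and, being close to $\eta\Pi_0$, has $r$ positive eigenvalues. So it is positive semidefinite.

Take $\lambda=1/\tau$ and $Z=(\lambda^2I+\lambda Q_\eta)^{1/2}$, which is defined for small $\tau$. By \eqref{eq:elim}, $\Phi_{\eta,\tau}$ equals $\lambda\varphi$ up to a constant, so its gradient is $\lambda S$. Lemma~\ref{lem:crit}(a) at $D_-'$ shows that $\rank\hat G=s$. Lemma~\ref{lem:crit}(c) at $D_+'$ gives a strict spurious minimum of width $r$. Scaling gives any prescribed $\lambda$.
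\end{proof}

\section{Convergence and Excess Risk}\label{app:risk}

\begin{proof}[Proof of Prop.~\ref{prop:gd}]
Since $F$ is coercive, the support lies in a bounded open set $\Omega=\{F<a\}$. Let $\beta$ bound the gradient and the Hessian of $F$ within distance $1$ of $\Omega$, and take a step size $\nu<1/\beta$. A gradient step from $\Omega$ lowers $F$ by at least $\frac\nu2\|\nabla F\|^2$. It thus maps $\Omega$ into itself, and its Jacobian $I-\nu\nabla^2F$ is invertible.

For an analytic function, bounded gradient iterates with this decrease converge to a critical point \citep{AMA05}. For a $C^1$ self-map of a manifold with invertible Jacobian, consider the fixed points where the Jacobian has an eigenvalue of modulus above $1$. The starting points that converge to them form a null set \citep{Lee19}. So the limit is almost surely second-order critical, and its product is $\hat G$.
\end{proof}

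\begin{proof}[Proof of Cor.~\ref{cor:risk}]
Let $C_\rho=\mathbb E\,\phi(x)\otimes\phi(x)$ and $\Xi=Z-G_*C$. Both $\Xi$ and $C-C_\rho$ are averages of $n$ independent centered operators of Hilbert--Schmidt norm at most $2$. Such an average has norm above $t$ with probability at most $2e^{-nt^2/8}$ \citep{Pinelis94}. With probability at least $1-\delta$, both therefore have norm at most $\lambda/2$.

On this event $\sigma_{k+1}(Z)\le\lambda/2$, while $\sigma_1(Z)\le1$. As $r\ge k$ and $2/\lambda\le\sqrt n$,
\[
\prod_{i\le r+1}\frac{\sigma_i(Z)}\lambda\le\Big(\frac2\lambda\Big)^k2^{-r-1}\le n^{k/2}2^{-r}\le1 .
\]
By Thm.~\ref{thm:det}, $r$ is benign.

The rest is the standard argument for penalized least squares. From $J(\hat G)\le J(G_*)$,
\[
\tfrac12\hs{(\hat G-G_*)C^{1/2}}^2\le\ip\Xi{\hat G-G_*}+\lambda\tn{G_*}-\lambda\tn{\hat G}\le\tfrac{3\lambda}2\tn{G_*}-\tfrac\lambda2\tn{\hat G}.
\]
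In particular $\tn{\hat G}\le3\tn{G_*}$, and so $\hs{\hat G-G_*}\le4\tn{G_*}$. Replacing $C$ by $C_\rho$ gives $\mathbb E\|\hat G\phi(x)-g_*(x)\|^2\le3\lambda\tn{G_*}+8\lambda\tn{G_*}^2$. Now apply \eqref{eq:comp}.
\end{proof}

\section{Multitask Case}\label{app:mtl}

\begin{proof}[Proof of Prop.~\ref{prop:mtl}]
We use $T=r+s$ tasks with inputs in $\R^T$. By Lemma~\ref{lem:horn} there is an orthogonal projector $\Pi$ of rank $s$ with constant diagonal $s/T$. Put
\[
a=\sqrt{r/s},\qquad\Delta=a\Pi-(I-\Pi),\qquad z_t=\frac{\Delta e_t}{\|\Delta e_t\|},\qquad C_t=\frac\Pi a+4(I-z_tz_t^\top).
\]
Since $a^2s/T=r/T$, we have $\|\Pi z_t\|^2=1/2$. The unit vector $v_t=\sqrt2\,\Pi z_t$ makes an angle $\pi/4$ with $z_t$, so $\Pi-z_tz_t^\top\succeq v_tv_t^\top-z_tz_t^\top\succeq-I/\sqrt2$. Hence $(1-2^{-1/2})a^{-1}I\preceq C_t\preceq5I$, and the condition number is at most $18a$.

Let $\mathcal H(G)$ be the matrix with rows $(C_tg_t)^\top$. Then $\mathcal H(\Delta)=\Pi$. Take $\lambda=2$ and $Z=\mathcal H(a\Pi)+2I$. Since $I$ is a subgradient of the trace norm at $a\Pi$, we have $\hat G=a\Pi$.

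Let $A=B$ have orthonormal columns spanning $\ker\Pi$. Then $Z-\mathcal H(AB^\top)=2I+\Pi$, so the pair is critical. With $\dot G=\dot AA^\top+A\dot B^\top$, the Hessian in the direction $(\dot A,\dot B)$ is
\[
\ip{\dot G}{\mathcal H(\dot G)}+2\hs{\dot A-\dot B}^2-2\ip{\Pi\dot A}{\Pi\dot B}.
\]
Project the $t$-th row of $\dot G$ on $z_t^\perp$. This gives $U=\dot G-\Theta\Delta$, with $\Theta$ diagonal, such that $\ip{\dot G}{\mathcal H(\dot G)}\ge4\hs U^2$. We compute
\[
\Pi UA=\Pi\dot A+\Pi\Theta A,\qquad\Pi U^\top A=\Pi\dot B-a\Pi\Theta A .
\]
So the convex combination $Y=(a\Pi\dot A+\Pi\dot B)/(1+a)$ satisfies $\hs Y\le\hs U$. Expanding $\Pi\dot A$ and $\Pi\dot B$ around $Y$,
\[
2\ip{\Pi\dot A}{\Pi\dot B}\le2\hs Y^2+2\hs Y\hs{\dot A-\dot B}\le3\hs U^2+\hs{\dot A-\dot B}^2 .
\]
The Hessian is thus at least $\frac14\ip{\dot G}{\mathcal H(\dot G)}+\hs{\dot A-\dot B}^2$. This vanishes only if $\dot A=\dot B=A\Omega$ with $\Omega$ skew-symmetric, that is, along the rotations of $(A,B)$. As $F$ is invariant under rotations, the pair is a strict spurious minimum.
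\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}

The first lemma adapts the alternating direction argument used by \citet{Penzl00} and \citet{BT17}. It rests on Zolotarev's theorem, in the form given by \citet[Sec.~3]{BT17}: for $0<a<b$ and an integer $h\ge1$, there are $t_1,\dots,t_h>0$ with
\begin{equation}\label{eq:zol}
\max_{x\in[a,b]}\prod_{i=1}^h\Big(\frac{x-t_i}{x+t_i}\Big)^2\le4\exp\Big(-\frac{\pi^2h}{\log(4b/a)}\Big).
\end{equation}
For $a=b$ this holds with $t_i=a$.

\begin{lemma}\label{lem:adi}
Let $M\succ0$ have condition number at most $\omega$. Let $X$ be symmetric, and suppose that $MX+XM$ has at most $k$ positive eigenvalues. Then, for integers $j,h\ge1$ with $j+kh$ at most the dimension,
\[
\mu_{j+kh}(X)\le4e^{-\pi^2h/\log(4\omega)}\max\{\mu_j(X),0\}.
\]
\end{lemma}

\begin{proof}
For $t>0$ let $T_t=(M-tI)(M+tI)^{-1}$. Then
\[
X-T_tXT_t=2t(M+tI)^{-1}(MX+XM)(M+tI)^{-1}.
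\]
So $X\preceq T_tXT_t+E_t$ for some $E_t\succeq0$ of rank at most $k$. Iterate this with the $t_i$ of \eqref{eq:zol}. We get $X\preceq TXT+E$, where $T=\prod_iT_{t_i}$ and $\rank E\le kh$. By the min-max principle, $\mu_{j+kh}(X)\le\mu_j(TXT)\le\op T^2\max\{\mu_j(X),0\}$, and \eqref{eq:zol} bounds $\op T^2$.
\end{proof}

\begin{lemma}\label{lem:cauchy}
Let $c_i=\beta^2e^{2\pi\sqrt i}$ for $1\le i\le m$, with $\beta>0$, and let $K_{ij}=2\sqrt{c_ic_j}/(c_i+c_j)$. Then $K\succ0$ and $(K^{-1})_{ii}\le2e^{\pi\sqrt i}$.
\end{lemma}

\begin{proof}
By Cauchy's determinant formula, each principal minor of $K$ is the product of $\big(\frac{c_i-c_j}{c_i+c_j}\big)^2$ over its pairs of indices $i<j$. So $K\succ0$, and
\[
\log(K^{-1})_{ii}=2\sum_{j\ne i}\chi(\sqrt j-\sqrt i),\qquad\chi(t)=\log\coth(\pi|t|)=2\sum_{q\ge1\text{ odd}}\frac{e^{-2\pi q|t|}}q .
\]
The series gives $\int_{\R}\chi=\pi/4$ and $\int_0^\infty t\chi(t)\,dt<0.06$. The summand decreases as $j$ moves away from $i$ on either side, so
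\[
\sum_{j\ne i}\chi(\sqrt j-\sqrt i)\le\int_0^\infty\chi(\sqrt\xi-\sqrt i)\,d\xi=\int_{-\sqrt i}^\infty2(t+\sqrt i)\chi(t)\,dt\le\frac\pi2\sqrt i+0.12 .
\]
Since $e^{0.24}<2$, the claim follows.
\end{proof}

\begin{lemma}[\citealp{Horn54a,Horn54b}]\label{lem:horn}
(a) Let $t_1\ge\dots\ge t_k>0$ and $\sigma_1\ge\dots\ge\sigma_k>0$ satisfy $\prod_{i\le j}t_i\le\prod_{i\le j}\sigma_i$ for all $j$, with equality for $j=k$. Then there is a real upper triangular matrix with eigenvalues $t_i$ and singular values $\sigma_i$.

(b) If a vector is majorized by $\mu\in\R^k$, then it is the diagonal of a real symmetric matrix with eigenvalues $\mu$.
\end{lemma}

For the real triangular form of (a), see \citet[Sec.~3.6]{HJ91}.

\end{document}
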